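\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\qed}{\hfill$\square$\medskip}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Margins and approximate dimensions of combined classifiers:
a proof by counting exceptional points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koltchinskii, Panchenko and Lozano bounded the generalization error of a
convex combination of classifiers in terms of its empirical margins and its
approximate dimension. We give a short elementary proof of their theorem.
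An $L_2$-net of suitable radius approximates the margins at all but a few
points of a double sample, and it is enough to count these points as errors.
This replaces Talagrand's inequality, the entropy integral and the iterative
localization. The proof is self-contained, covers unbounded base classes,
and removes two restrictions from the original statement.
\end{abstract}

\noindent{\it AMS subject classification}: primary 62G05, secondary 68Q32, 60E15

\noindent{\it Keywords and phrases}: generalization error, margin,
approximate dimension, convex hull, covering number, symmetrization

\section{Introduction}

In binary classification one observes $n$ independent copies of a couple
$(X,Y)$ with law $P$, where $Y\in\{-1,1\}$, and predicts $Y$ by the sign of a
function $f(X)$. The product $yf(x)$ is the {\it margin} of $f$ at $(x,y)$,
and $P\{yf(x)\le0\}$ is its {\it generalization error}. Boosting and bagging
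choose $f$ in the symmetric convex hull $\conv(\HH):=\bigcup_d\conv_d(\HH)$ of
a base class $\HH$, where
$$
\conv_d(\HH):=\Bigl\{\sum_{j=1}^d\lambda_jh_j:\ h_j\in\HH,\
\sum_{j=1}^d|\lambda_j|\le1\Bigr\}.
$$

Bartlett \cite{B} and Schapire, Freund, Bartlett and Lee \cite{SFBL} showed
that the error of such an $f$ is controlled by the fraction of training
examples with margin at most $\delta$, plus a complexity term. Koltchinskii
and Panchenko \cite{KP02} obtained the complexity term
$\delta^{-2\alpha/(\alpha+2)}n^{-2/(\alpha+2)}$, where $\alpha<2$ is the
entropy exponent of the convex hull. Koltchinskii, Panchenko and Lozano
\cite{KPL} made this term adapt to the classifier. By their main theorem
(Theorem 3 there), if all but $d$ of the coefficients of $f$ have total size
at most $\Delta$, the term can be replaced by
$$
\frac dn\log\frac{ne^2}{d\delta}
+\Bigl(\frac\Delta\delta\Bigr)^{\frac{2\alpha}{\alpha+2}}n^{-\frac2{\alpha+2}},
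$$
and $d,\Delta,\delta$ may be chosen after seeing the data.

The proof in \cite{KPL} applies Talagrand's concentration inequality and
Dudley's entropy bound along a recursively defined sequence of localized
classes. It then takes successive union bounds over $d$, $\Delta$ and $\delta$,
and treats $d=0$ separately. Koltchinskii and Panchenko
\cite[Theorem 1 and Corollary 1]{KP05} later gave a shorter proof, the
simplest we know of, for uniformly bounded classes and with $\log(n/\delta)$
in the first term. It rests on a relative deviation inequality with an entropy
integral, of the kind Panchenko \cite{Pa} derived by Talagrand's method. Both
proofs also quote the sharp bound on the entropy of a convex hull. Recent work
of H{\o}gsgaard and Larsen \cite{HL} and H{\o}gsgaard \cite{Ho} sharpens the
pure margin bounds for binary VC-classes; it concerns neither approximate
dimensions nor unbounded classes.

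Our proof starts from Chebyshev's inequality. Two functions at empirical
$L_2$-distance $\delta\sqrt\eps$ differ by more than $\delta/4$ on at most a
fraction $16\eps$ of the sample. When the goal is a bound of order $\eps$, all
these points can be counted as errors. So can the points where the envelope is
large. One net at one radius therefore suffices, and what remains is a union
bound over finitely many binary vectors. Moreover, once $f$ is divided by
$\delta$, the parameters $d,\Delta,\delta$ merge into a single integer.

The tools are classical. The double sample is due to Vapnik and Chervonenkis
\cite{VC}, and it is combined with $L_\infty$-nets in \cite{B}. That a single
$L_2$-net can compare empirical and true norms up to a constant factor is known
from Le Cam's square root trick; see \cite{GZ} and \cite[Theorem 11.2]{GKKW}.
Indeed, for constant $G$, Theorem 1 below can be deduced up to constants by
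applying the latter result to a ramp loss. Giving the two samples unequal
weights is the offset, or shifted, symmetrization used in \cite{LRS,ZH}. Our
contribution is to show that these means suffice for the whole theorem of
\cite{KPL}, through the treatment of the envelope and the reduction to one
parameter.

Section 2 contains the statements and Section 3 the complete proofs, including
that of the entropy bound for convex hulls. Section 4, which the main theorem
does not use, applies the same counting to the random entropy bound of
\cite{KPL}.

\section{Coverings, margins and dimensions: main results}

We absorb the labels into the sample space, so that $f$ now stands for the
margin $(x,y)\mapsto yf(x)$. Thus $X_1,X_2,\dots$ are i.i.d.\ with law $P$ on a
measurable space $S$, and $P_n$ is the empirical measure of $X_1,\dots,X_n$,
with $n\ge2$. We write $\|f\|_Q:=(Qf^2)^{1/2}$, and $N_Q(\FF;u)$ for the least
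number of closed $\|\cdot\|_Q$-balls of radius $u$, with arbitrary centers,
that cover $\FF$. As in \cite{KPL}, suprema over function classes are taken to
be measurable.

The first result holds for any class of functions.

\begin{theorem}
Let $\GG$ be a class of measurable functions and let $G\ge0$ be measurable.
Suppose that $N_Q(\GG;\|G\|_Q)\le M$ for every finitely supported probability
measure $Q$. Then for each $t>0$, with probability at least $1-e^{-t}$,
$$
\forall g\in\GG:\quad
P\{g\le\tfrac12\}\le2P_n\{g\le1\}+96\,PG^2+\frac{3(\log M+t)}n .
$$
\end{theorem}

{\bf Example.} Suppose that $\log N_Q(\FF;u)\le u^{-\alpha}$, and take
$\GG=\FF/\delta$ and $G\equiv\sqrt\eps$. The complexity term is then
$96\eps+3(\delta\sqrt\eps)^{-\alpha}/n$. Its two parts balance at
$\eps=\delta^{-2\alpha/(\alpha+2)}n^{-2/(\alpha+2)}$, which is the rate of
\cite{KP02}.

\medskip

We turn to convex hulls. Let $\HH$ be a class of measurable functions with a
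finite measurable envelope $H$, and assume that for some $K,V>0$ and all
finitely supported $Q$
\begin{equation}\label{cover}
N_Q(\HH;u\|H\|_Q)\le Ku^{-V},\qquad 0<u\le1 .
\end{equation}
Put $\alpha:=2V/(V+2)$. For $f\in\conv(\HH)$ and $\Delta\in[0,1]$, the
{\it approximate dimension} $d(f;\Delta)$ is the least $d\ge0$ for which $f$
has a finite representation $\sum_j\lambda_jh_j$ with $h_j\in\HH$,
$\sum_j|\lambda_j|\le1$ and $\sum_{j>d}|\lambda_j|\le\Delta$. (Minimality is
never used, so any admissible $d$ will do.) Following \cite{KPL}, for
$\delta\in(0,1]$ set
$$
\eps_n(f;\delta):=\inf_{\Delta:\,d(f;\Delta)\le n}
\Bigl[\frac{d(f;\Delta)}n\log\frac{ne^2}{d(f;\Delta)\,\delta}
+\Bigl(\frac\Delta\delta\Bigr)^{\frac{2\alpha}{\alpha+2}}n^{-\frac2{\alpha+2}}
\Bigr]\vee\frac{2\log n}n,
$$
where the first term is $0$ if $d(f;\Delta)=0$, and
$$
\hat\delta_n(f):=\sup\bigl\{\delta\in(0,\tfrac12):\
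P_n\{f\le\delta\}\le\eps_n(f;\delta)\bigr\}.
$$
Statements about $\hat\delta_n(f)$ refer to those $f$ for which it is defined,
that is, for which this set is nonempty.

\begin{theorem}
Assume \eqref{cover} and $PH^2<\infty$. There is a constant $A=A(K,V)$ such
that for each $t>0$, with probability at least $1-e^{-t}$, for all
$f\in\conv(\HH)$ and all $\delta\in(0,1]$,
\begin{equation}\label{main}
P\{f\le\tfrac\delta2\}\le
2P_n\{f\le\delta\}+A(1+PH^2)\,\eps_n(f;\delta)+\frac{3t}n .
\end{equation}
\end{theorem}

\begin{corollary}
Under the same assumptions, with $\bar A:=4+A(1+PH^2)$, for all $t>0$
$$
\PP\Bigl\{\exists f\in\conv(\HH):\
P\bigl\{f\le\tfrac14\hat\delta_n(f)\bigr\}\ge
\bar A\Bigl(\eps_n\bigl(f;\tfrac12\hat\delta_n(f)\bigr)+\frac tn\Bigr)\Bigr\}
\le e^{-t}.
$$
\end{corollary}

Theorem 3 of \cite{KPL} is this inequality with $Be^{-t/4}$ on the right and
with two further restrictions. It requires $t<n^{\alpha/(2+\alpha)}$, and when
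the envelope is square integrable but unbounded it admits only combinations
with $\sum_j|\lambda_j|=1$.

\section{Proofs of the main results}

Given points $z_1,z_2,\dots$ of $S$, say that a binary vector $s$
{\it misses} a function $g$ at the index $i$ unless
$$
I\{g(z_i)\le\tfrac12\}\le s_i\le I\{g(z_i)\le1\}.
$$
To a function $g'$ we attach the vector $s_i:=I\{g'(z_i)\le\frac34\}$. It can
miss $g$ at $i$ only if $|g(z_i)-g'(z_i)|>\frac14$. Hence, for any set $I_0$ of
indices,
\begin{equation}\label{cheb}
\#\{i\in I_0:\ s\text{ misses }g\text{ at }i\}
\le16\sum_{i\in I_0}|g(z_i)-g'(z_i)|^2 .
\end{equation}

\begin{lemma}
Suppose that for each $z\in S^{2n}$ there is a set $\Sigma_z\subset\{0,1\}^{2n}$
of at most $M$ vectors such that, for every $g\in\GG$, some $s\in\Sigma_z$
misses $g$ at no more than $m(z)$ indices. Let $Z:=(X_1,\dots,X_{2n})$. Then
\begin{equation}\label{mgf}
\E\exp\Bigl\{\frac n3\sup_{g\in\GG}
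\bigl[P\{g\le\tfrac12\}-2P_n\{g\le1\}\bigr]\Bigr\}\le M\,\E2^{m(Z)} .
\end{equation}
The same holds with $P$ and $P_n$ interchanged.
\end{lemma}

{\bf Proof.} Let
$$
\Phi(z):=\sup_{g\in\GG}\sum_{i=1}^n
\bigl[I\{g(z_{n+i})\le\tfrac12\}-2I\{g(z_i)\le1\}\bigr].
$$
By Jensen's inequality, conditionally on the first half of $Z$, the left side
of \eqref{mgf} is at most $\E e^{\Phi(Z)/3}$. For the interchanged version,
condition on the second half instead.

Let the random permutation $\sigma$ swap $i$ and $n+i$ with probability
$\frac12$, independently for $i\le n$ and independently of $Z$. For fixed $z$,
each miss costs at most $2$, so the permuted sequence $z_\sigma$ satisfies
$$
e^{\Phi(z_\sigma)/3}\le e^{2m(z)/3}\sum_{s\in\Sigma_z}\prod_{i=1}^n
\exp\Bigl\{\frac{s_{\sigma(n+i)}-2s_{\sigma(i)}}3\Bigr\}.
$$
The factors of each product are independent. Each has mean $1$, $e^{-1/3}$ or
$\frac12(e^{1/3}+e^{-2/3})<1$. Since $e^{2/3}<2$, we get
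$\E_\sigma e^{\Phi(z_\sigma)/3}\le M2^{m(z)}$. Now integrate over $z$ and use
that $Z_\sigma$ has the same law as $Z$.
\qed

{\bf Proof of Theorem 1.} Fix $z\in S^{2n}$ and let
$I_0:=\{i:16G(z_i)^2\le1\}$. Apply the hypothesis to the empirical measure of
$(z_i)_{i\in I_0}$. This gives at most $M$ functions such that, for every
$g\in\GG$, one of them, $g'$, satisfies
$$
\sum_{i\in I_0}|g(z_i)-g'(z_i)|^2\le\sum_{i\in I_0}G(z_i)^2 .
$$
(If $I_0$ is empty, take $g'=0$.) Use \eqref{cheb} on $I_0$, and count every
index outside $I_0$ as a miss. Then Lemma 1 applies with
$$
m(z)=\sum_{i=1}^{2n}b(z_i),\qquad b:=1\wedge16G^2 .
$$
Since $2^b\le1+b$ for $b\in[0,1]$, we have
$\E2^{m(Z)}\le(1+Pb)^{2n}\le e^{32nPG^2}$. Markov's inequality applied to
\eqref{mgf} completes the proof.
\qed

For Theorem 2 we need two known covering estimates. The first is the usual
volume bound. The second is the convex hull bound of Ball and Pajor \cite{BP},
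van der Vaart and Wellner \cite[Theorem 2.6.9]{VW} and Carl \cite{C}, which the
earlier proofs quote. We prove it by applying Maurey's sampling argument
\cite{Pi} to the differences of successive nets, in the spirit of \cite{CKP}.
Below, $C$ and $C_1$ denote constants depending only on $K$ and $V$.

\begin{lemma}
Under \eqref{cover}, for all finitely supported $Q$ and all integers
$1\le d\le k$,
$$
N_Q\bigl(\conv_d(\HH);\,2e^{-k/d}\|H\|_Q\bigr)\le e^{Ck},\qquad
N_Q\bigl(\conv(\HH);\,Ck^{-1/\alpha}\|H\|_Q\bigr)\le e^{Ck}.
$$
\end{lemma}

{\bf Proof.} The case $\|H\|_Q=0$ is trivial, so we scale to $\|H\|_Q=1$. Let
$u:=e^{-k/d}$. By comparison of volumes, the unit ball of $\ell_1^d$ contains a
$u$-net of at most $(3/u)^d$ points. Move $(\lambda_j)$ to this net and each
$h_j$ to a $u$-net of $\HH$. This changes $\sum_{j\le d}\lambda_jh_j$ by at
most $2u$, and leaves at most $(3Ku^{-V-1})^d\le(3Ke^{V+1})^k$ possibilities.
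The first bound follows.

For the second, let $m,N>0$ be real, and let $U$ consist of at most $N/2$
functions of norm at most $r$. We claim that
\begin{equation}\label{maurey}
\log N_Q\bigl(\conv(U);r\sqrt{2/m}\bigr)
\le(m\wedge N)\bigl(2+|\log(m/N)|\bigr).
\end{equation}
If $m<1$, the ball centered at $0$ suffices. Otherwise let
$\ell:=\lfloor m\rfloor\ge m/2$. Any $f\in\conv(U)$ is the mean of a random
element of $U\cup(-U)\cup\{0\}$. The average of $\ell$ independent copies has
mean squared distance at most $r^2/\ell$ from $f$, so one of its values is
within $r\sqrt{2/m}$ of $f$. There are at most
$\binom{\lfloor N\rfloor+\ell}{\ell}$ possible averages. Now
$\binom{p+q}p\le(e(1+q/p))^p$, and the right side increases in $p$ and in $q$.
Evaluating it at $p=m\wedge N$, $q=m\vee N$ gives \eqref{maurey}.

Let $T_0:=\{0\}$, and for $j\ge1$ let $T_j$ be a minimal $2^{-j}$-net of $\HH$.
Each point of $T_j$ is within $3\cdot2^{-j}$ of $T_{j-1}$. Thus
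$T_j\subset T_{j-1}+U_j$, where $U_j$ has at most $K2^{jV}$ elements, all of
norm at most $r_j:=3\cdot2^{-j}$. Choose $L\ge1$ with $2^{-L}\le k^{-1/\alpha}$.
Then every $f\in\conv(\HH)$ is within $k^{-1/\alpha}$ of
$\conv(U_1)+\dots+\conv(U_L)$. Define the real number $J$ by $2^{JV}=k$, and
apply \eqref{maurey} to $U_j$ with
$$
N_j:=2Kk\,2^{(j-J)V},\qquad m_j:=k\,4^{J-j}2^{|j-J|}.
$$
Since $2^{-J}k^{-1/2}=k^{-1/\alpha}$, the radii add up to
$$
\sum_jr_j\sqrt{2/m_j}=3\sqrt2\,k^{-1/\alpha}\sum_j2^{-|j-J|/2}
\le Ck^{-1/\alpha}.
$$
Bound $m_j\wedge N_j$ by $N_j$ for $j\le J$ and by $m_j$ for $j>J$. The
logarithms of the covering numbers then add up to at most a constant times
$$
k\sum_j2^{-(V\wedge1)|j-J|}\,(1+|j-J|)\le Ck .
$$
The sums of centers, one from each of the $L$ coverings, form the required
net.
\qed

{\bf Proof of Theorem 2.} {\it Step 1.} For each integer $k\ge1$ let
$$
\GG_k:=\sqrt{\frac kn}\ \bigcup_{d=1}^k
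\Bigl(e^{k/d}\conv_d(\HH)+k^{1/\alpha}\conv(\HH)\Bigr).
$$
By Lemma 2, this class satisfies the hypothesis of Theorem 1 with
$G=(2+C)\sqrt{k/n}\,H$ and $M=ke^{2Ck}$. Apply that theorem with $t+k$ in place
of $t$. Since $\sum_{k\ge1}e^{-k}<1$, with probability at least $1-e^{-t}$ we
have, for all $k\ge1$ and all $g\in\GG_k$,
\begin{equation}\label{allk}
P\{g\le\tfrac12\}\le2P_n\{g\le1\}+C_1(1+PH^2)\frac kn+\frac{3t}n .
\end{equation}

{\it Step 2.} Given $f$ and $\delta$, let $k$ be the least integer greater than
$n\eps_n(f;\delta)$. As $n\eps_n(f;\delta)\ge2\log2>1$, we have
$k\le2n\eps_n(f;\delta)$. So \eqref{main} follows from \eqref{allk} once we
show that $f/\delta\in\GG_k$.

By the definition of $\eps_n(f;\delta)$, there are $\Delta$ and
$d=d(f;\Delta)\le n$ with
$$
d\log\frac{ne^2}{d\delta}\le k,\qquad
\Bigl(\frac{\sqrt n\,\Delta}\delta\Bigr)^{\frac{2\alpha}{\alpha+2}}\le k .
$$
Write $f=f_1+f_2$, where $f_1$ is the sum of the first $d$ terms of the
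corresponding representation and $f_2\in\Delta\conv(\HH)$. The second
inequality says that $\Delta/\delta\le\sqrt{k/n}\,k^{1/\alpha}$, so
$f_2/\delta\in\sqrt{k/n}\,k^{1/\alpha}\conv(\HH)$. If $d=0$, then $f_1=0$ and
we are done. If $d\ge1$, the first inequality gives $d\le k$ and
$$
\frac1\delta\le\frac dn\,e^{k/d}\le\sqrt{\frac dn}\,e^{k/d}
\le\sqrt{\frac kn}\,e^{k/d},
$$
so $f_1/\delta\in\sqrt{k/n}\,e^{k/d}\conv_d(\HH)$, as required.
\qed

{\bf Proof of Corollary 1.} By the definition of $\hat\delta:=\hat\delta_n(f)$,
there is $\delta\in(\hat\delta/2,\hat\delta]$ with
$P_n\{f\le\delta\}\le\eps_n(f;\delta)$. The function $\eps_n(f;\cdot)$ is
nonincreasing. Hence, on the event of Theorem 2,
$$
P\{f\le\hat\delta/4\}\le P\{f\le\delta/2\}
<\bar A\Bigl(\eps_n(f;\delta)+\frac tn\Bigr)
\le\bar A\Bigl(\eps_n(f;\hat\delta/2)+\frac tn\Bigr).
$$
\qed

\section{A complement on random entropies}

The intermediate result of \cite{KPL} (Theorem 2 there, from which their
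$\psi$-bounds follow by a dyadic union bound) assumes only a random bound on
the entropy. We did not need it above, but it too follows from Lemma 1.

\begin{theorem}
Suppose that almost surely
$\int_0^x\sqrt{\log N_{P_n}(\FF;u)}\,du\le D_n\psi(x)$ for all $x>0$, where
$D_n=D_n(X_1,\dots,X_n)>0$ and $D:=\E D_n<\infty$. Let $\delta,\eps>0$ satisfy
$\psi(\delta\sqrt\eps)\le\eps\delta\sqrt n$. Then with probability at least
$1-16e^{-n\eps}$
$$
\forall f\in\FF:\quad
P\{f\le\tfrac\delta2\}\le2P_n\{f\le\delta\}+138(1+D^2)\eps .
$$
The same holds with $P$ and $P_n$ interchanged.
\end{theorem}

The one extra ingredient is Talagrand's elementary inequality on control by
two points \cite[Section 3.1]{T}, whose proof we recall. As there, the
projections and minima involved are taken to be measurable. For
$E_1,E_2\subset S^n$ let
$$
\rho_{E_1,E_2}(x):=\min_{y\in E_1,\,y'\in E_2}
\#\bigl\{i:x_i\notin\{y_i,y_i'\}\bigr\}.
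$$
The inequality states that, for sets of positive measure,
\begin{equation}\label{two}
P^n(E_1)\,P^n(E_2)\int2^{\rho_{E_1,E_2}}\,dP^n\le1 .
\end{equation}
It is trivial for $n=0$. For the induction step, let $B_l$ be the projection of
$E_l$ on $S^{n-1}$, let $E_l(w)$ be its section at $x_n=w$, and put
$p_l(w):=P^{n-1}(E_l(w))/P^{n-1}(B_l)$. We have
$$
\rho_{E_1,E_2}(\cdot,w)\le
\min\{1+\rho_{B_1,B_2},\ \rho_{E_1(w),B_2},\ \rho_{B_1,E_2(w)}\}.
$$
So the left side of \eqref{two} is at most $(Pp_1)(Pp_2)(Pv)$, where
$v:=\min\{2,1/p_1,1/p_2\}\in[1,2]$. Since $p_1+p_2+v\le2/v+v\le3$, this product
is at most $1$ by the inequality of arithmetic and geometric means.

\medskip

{\bf Proof of Theorem 3.} Let $\GG:=\FF/\delta$. Let $E\subset S^n$ be the set
of samples on which the entropy bound holds and $D_n\le2D$, so that
$P^n(E)\ge\frac12$. Covering numbers decrease with the radius, so on $E$
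$$
\log N_{P_n}(\GG;\sqrt\eps)\le
\Bigl(\frac{2D\psi(\delta\sqrt\eps)}{\delta\sqrt\eps}\Bigr)^2\le4D^2n\eps .
$$
By \eqref{cheb}, each $y\in E$ therefore carries at most $e^{4D^2n\eps}$ binary
vectors such that every $g\in\GG$ is missed by one of them at no more than
$16n\eps$ indices.

Let $\rho:=\rho_{E,E}$ and $z=(x,x')\in S^n\times S^n$. Choose two samples in
$E$ attaining $\rho(x)$ and two attaining $\rho(x')$. All but
$\rho(x)+\rho(x')$ coordinates of $z$ can be assigned to one of these four
samples that has the same point in the corresponding position. Given one binary
vector for each of the four samples, copy their entries according to this
assignment and put $0$ elsewhere. This verifies the hypothesis of Lemma 1 with
$$
M=e^{16D^2n\eps},\qquad m(z)=64n\eps+\rho(x)+\rho(x').
$$
By \eqref{two}, $M\,\E2^{m(Z)}\le16\exp\{(16D^2+45)n\eps\}$. Markov's
inequality now gives both assertions, since $3(16D^2+46)\le138(1+D^2)$.
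\qed

\end{document}
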